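\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tc}{\vartheta^c}

\begin{document}

\title{A Direct Proof of the Optimal-Value Limit Theorem for Bayesian Simulation Optimization under Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the input of a simulation model switches among hidden regimes, a decision can be chosen by minimizing the posterior average of the next stage's expected cost. \citet{xia2025} support this approach with a limit theorem for the optimal value. We give a simpler proof. Time is counted backward from the current stage, so that the objective settles on a single function. One inequality then reduces the problem to the posterior mean, which we compute from the filter recursion. The proof needs no Bernstein--von Mises theorem, posterior consistency theorem, or functional central limit theorem. It covers both a fixed objective, as in the original argument, and the objective that moves with the regime forecast. We also show by example that a uniformity condition, used in the original proof but absent from the original statement, cannot be omitted.
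\end{abstract}

\section{Introduction}\label{sec:intro}

Customer demand and asset returns often alternate among a few regimes that cannot be observed directly. A decision maker who relies on simulation must then forecast the next regime while still learning the parameter $\vartheta$ of the input process. \citet{xia2025} describe the input by a Markov Switching Model (MSM) and, after $t$ observations, solve
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \E_{P_t}[K_t(x,\vartheta)].
\end{equation}
Here $P_t$ is the posterior, and $K_t(x,\vartheta)$ is the expected cost of decision $x$ in the next stage, given the data and $\vartheta$. Their analysis culminates in their Theorem~4.11: the optimal value of \eqref{eq:problem} differs from the one under the true parameter $\tc$ by an error that, multiplied by $\sqrt t$, converges in law to the minimum of a Gaussian process over the true solution set.

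Their proof imports two substantial results. One is posterior consistency \citep{douc2020}, and the other is asymptotic normality of the posterior mean, which comes from the Bernstein--von Mises theory of \citet{degunst2008}. It then establishes a limit at each fixed $x$, convergence of finite-dimensional distributions, and stochastic equicontinuity. This gives a functional limit, from which the minimum is reached by a delta theorem.

Our proof rests on three observations. First, by stationarity we may keep the current stage at time $0$ and let the sample grow into the past. A single contraction estimate then controls both the regime forecast and the likelihood. Second, the theorem assumes a bound on a posterior moment. This bound already disposes of distant parameters, so the likelihood has to be examined only within $O(t^{-1/2})$ of $\tc$. Third, to first order the posterior affects \eqref{eq:problem} only through its mean, so the minimum can be handled on each sample path. With the fixed objective and the posterior-mean limit that the original proof takes as given, the two short steps of Appendix~\ref{app:main} are the whole argument. The two lemmas before them remove these premises, using only the ergodic theorem and the basic limit theorems for martingales.

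Two points in the original statement need attention. It treats $K_t$ as one nonrandom function, although $K_t$ depends on the data through the regime forecast. Theorem~\ref{thm:main} covers both readings. It also asks for differentiability in $\vartheta$ at each $x$, while its proof uses differentiability uniformly in $x$. We assume what that proof uses, and Proposition~\ref{prop:example} shows that the statement is false otherwise.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:form} sets up the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:summary} concludes. All proofs are in Appendix~\ref{app}.

\section{Related Works}\label{sec:related}

Our argument draws on three lines of work.

\subsection{Optimal Values Under Input Uncertainty}
\citet{wu2018} prove limit theorems for posterior-based objectives with independent data. The proof of \citet{xia2025} follows theirs and adopts their moment assumption. The usual passage from a functional limit to the optimal value is the delta theorem of \citet{shapiro1991}. We use in its place the elementary compactness argument of \citet{danskin1967}. More recently, \citet{milz2026} study Bayesian optimal values for control problems with an observed Markov context, taking a weighted Bernstein--von Mises approximation as an assumption.

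\subsection{Likelihood Asymptotics for MSM}
Local asymptotic normality for MSM is due to \citet{bickel1996}, and \citet{bickel1998} analyze the score and the observed information by conditioning on the infinite past. Exponential forgetting of the filter and its derivatives is studied by \citet{legland2000} and \citet{douc2001}. Bernstein--von Mises theorems are given by \citet{degunst2008} and, through exponential tests, by \citet{wang2021}. Our two lemmas are therefore known in substance, and we supply short proofs of just the parts needed. The device of conditioning the posterior on a ball is Le Cam's; see \citet[Chapter~10]{vaart1998}.

\subsection{Forecasting with Estimated Parameters}
A forecast uses the data twice, once to estimate and once to condition. \citet{beutner2021} examine what this means for confidence intervals. To separate the two uses we rely on the principle of \citet{eagleson1976} that limit theorems for ergodic sums are mixing; see also \citet{zweimuller2007}. We include the standard averaging proof.

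\section{Problem Formulation}\label{sec:form}

\subsection{The MSM in Backward Time}
Let $\{S_k,k\in\mathbb Z\}$ be a stationary Markov chain on $\{1,\dots,R\}$ with transition matrix $A$ and stationary law $r$. Given the chain, the observations $\xi_k$ are independent, with densities $g(\cdot|\lambda_{S_k})$ relative to a measure $\nu$. The parameter $\vartheta$ consists of $\lambda_1,\dots,\lambda_R$ and the free entries of $A$, and it ranges over a compact set $\Theta\subset\mathbb R^d$. The symbols $\E$, $o_p$, $O_p$ and $\Rightarrow$ refer to the law under $\tc$.

We take the data at stage $t$ to be
\[
\xi^t:=(\xi_{1-t},\dots,\xi_0).
\]
This vector has the same law as $(\xi_1,\dots,\xi_t)$, so every statistic of stage $t$ keeps its distribution. Write $L_t(\vartheta)$ for the log-likelihood of $\xi^t$ and $P_t$ for the posterior, and put $H_t:=\sqrt t(\vartheta-\tc)$.

\subsection{The Objective}
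Let $z_l(x,\vartheta)$ be the expected cost of $x$ in regime $l$, and define
\begin{equation}\label{eq:Kt}
K_t(x,\vartheta):=\sum_{l=1}^R w_l^t(\vartheta)\,z_l(x,\vartheta),\qquad w_l^t(\vartheta):=P(S_1=l\,|\,\xi^t,\vartheta).
\end{equation}
For a simulator with output $y(x,\xi)$, the choice $z_l=\int y(x,\xi)g(\xi|\lambda_l)\,\nu(d\xi)$ gives the objective defined by \citet{xia2025}. The choice $z_1=\dots=z_R=\widetilde K$ gives $K_t=\widetilde K$ for an arbitrary fixed function $\widetilde K$, which is the setting of their proof. The quantity of interest is
\[
V_t:=\sqrt t\,\Big(\min_{x\in\X}\E_{P_t}[K_t(x,\vartheta)]-\min_{x\in\X}K_t(x,\tc)\Big).
\]

\section{Asymptotic Analysis of the Bayesian Approximation}\label{sec:theory}

Let $\tc$ be interior to $\Theta$, and let $U\subset\Theta$ be a closed ball centered at $\tc$. We write $D$ for the derivative in $\vartheta$, $\|\cdot\|$ for the supremum norm on $U$, and $\|f\|_{C^2}:=\|f\|+\|Df\|+\|D^2f\|$. Put $b_k(\vartheta):=(\log g(\xi_k|\lambda_l))_{l=1}^R$.

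\begin{assumption}\label{as:model}
\begin{enumerate}[(i)]
\item The transition probabilities and emission densities are positive.
\item The emission densities are twice continuously differentiable on $U$, and $M_k:=1+\|Db_k\|+\|D^2b_k\|^{1/2}$ is square integrable. At each $\lambda_l^c$, we have $\int\nabla_\lambda g\,d\nu=0$ and $\int\nabla_\lambda^2g\,d\nu=0$.
\item The Fisher information $J_c:=-\lim_t t^{-1}\E\nabla^2L_t(\tc)$ is nonsingular. (The limit is shown below to exist.)
\item The prior has a density that is continuous and positive at $\tc$.
\item $\E_{P_t}|H_t|^{1+\gamma}=O_p(1)$ for some $\gamma>0$.
\end{enumerate}
\end{assumption}

Part (i) is Assumption~4.5(i) of \citet{xia2025}, and part (v) is the Assumption~4.1 of \citet{wu2018} that their theorem requires. Parts (ii)--(iv) stand in for the regularity conditions that they import by number from \citet{degunst2008}. We have written (ii) in the customary form of \citet{bickel1998} and have not compared it clause by clause with that list. For a fixed objective the exact form is immaterial. In that case (i)--(iii) serve only to give the expansion \eqref{eq:lan} with $\Delta_t\Rightarrow\mathcal N(0,J_c^{-1})$, which also holds under the conditions of \citet{degunst2008}, as \citet{wang2021} note.

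\begin{assumption}\label{as:obj}
The set $\X$ is compact. Each $z_l$ is continuous on $\X\times\Theta$ and differentiable in $\vartheta$ at $\tc$, with a gradient that is continuous in $x$. Moreover,
\begin{equation}\label{eq:unif}
\sup_{x\in\X}\big|z_l(x,\vartheta)-z_l(x,\tc)-\nabla_\vartheta z_l(x,\tc)^T(\vartheta-\tc)\big|=o(|\vartheta-\tc|).
\end{equation}
\end{assumption}

Step~3 of the original proof asserts that the normalized Taylor remainder $e(x,\vartheta)$ is jointly continuous and vanishes at $\tc$. As $\X$ is compact, that assertion is exactly \eqref{eq:unif} for their objective. The condition is automatic when $\X$ is finite. By dominated convergence, it also holds for a simulator with $|y(x,\xi)|\le B(\xi)$ and $\int B\sup_U|\nabla_\lambda g|\,d\nu<\infty$. This includes polynomially bounded costs with Gaussian or exponential emissions.

\subsection{The Forecast and the Posterior Mean}
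For $n\ge0$, define the log-forecast and the conditional log-likelihood with memory $n$ by
\[
u_k^n(\vartheta):=\big(\log P(S_{k+1}=l\,|\,\xi_{k-n+1},\dots,\xi_k,\vartheta)\big)_{l=1}^R,\qquad
\ell_k^n(\vartheta):=\log p_\vartheta(\xi_k\,|\,\xi_{k-n},\dots,\xi_{k-1}).
\]

\begin{lem}[Forgetting]\label{lem:forget}
Under Assumption~\ref{as:model}(i)--(ii), $u_k^n$ and $\ell_k^n$ converge a.s.\ in $C^2(U)$ as $n\to\infty$. Their limits $u_k$ and $\ell_k$ satisfy $\E(\|D\ell_k\|^2+\|D^2\ell_k\|)<\infty$ and, for some $C<\infty$ and $\kappa<1$,
\[
\E\|u_k^n-u_k\|_{C^2}+\E\|\ell_k^n-\ell_k\|_{C^2}\le C\kappa^n.
\]
\end{lem}

In backward time $w^t=\exp(u_0^t)$, so the forecast converges to $w:=\exp(u_0)$. We can thus define a limiting objective on $\X\times U$ and a normalized score:
\[
K(x,\vartheta):=\sum_{l=1}^R w_l(\vartheta)\,z_l(x,\vartheta),\qquad
\Delta_t:=\frac{1}{\sqrt t}\,J_c^{-1}\sum_{k=1-t}^0\nabla\ell_k(\tc).
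\]
Let $Z\sim\mathcal N(0,J_c^{-1})$ be independent of the observations, and hence of $K$.

\begin{lem}[Posterior mean]\label{lem:mean}
Under Assumption~\ref{as:model}, the following hold as $t\to\infty$.
\begin{enumerate}[(a)]
\item $(W,\Delta_t)\Rightarrow(W,Z)$ for every measurable function $W$ of $(\xi_k)_{k\in\mathbb Z}$ with values in a Polish space.
\item $\E_{P_t}[H_t]=\Delta_t+o_p(1)$.
\end{enumerate}
\end{lem}

\subsection{Limit Distribution of Optimal Values}

\begin{thm}[Limit distribution of optimal values]\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:obj},
\[
V_t\ \Rightarrow\ \min_{x\in S^*}\nabla_\vartheta K(x,\tc)^TZ,\qquad\text{where } S^*:=\arg\min_{x\in\X}K(x,\tc).
\]
\end{thm}

For a fixed objective, $K=\widetilde K$ is nonrandom and this is the conclusion of Theorem~4.11 of \citet{xia2025}. Their hypotheses on positive posterior densities are not needed, and $S^*$ may have any number of points. Taking $\X=\{x\}$ gives their Theorem~4.10.

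For the moving objective the same formula holds, but $K$ and $S^*$ are random. Even at a single $x$, the limit is then a scale mixture of normal laws. For example, with two regimes, $(\lambda_1^c,\lambda_2^c)=(0,1)$ and $z_l=\lambda_l(\lambda_l-1)^2$, the conditional variance is $w_1(\tc)^2(J_c^{-1})_{11}$, which varies with the forecast.

The last result shows why \eqref{eq:unif} has to be assumed. It uses one regime, so that the two readings of the objective coincide.

\begin{prop}[Pointwise differentiability is not enough]\label{prop:example}
Let the $\xi_k$ be independent $\mathcal N(\lambda,1)$, with $\lambda^c=0$ and a uniform prior on $\Theta=[-1,1]$. There is a simulator on $\X=[0,1]$ for which Assumptions~\ref{as:model} and~\ref{as:obj} hold except for \eqref{eq:unif}, and the conclusion of Theorem~\ref{thm:main} fails. In this example $H_t$ and each $K(x,\lambda)$ have positive posterior densities on their ranges.
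\end{prop}

\section{Summary}\label{sec:summary}
We have derived the limit law of the Bayesian optimal value from a contraction of the filter, a local expansion of the likelihood, and a linearization of the objective. Counting time backward lets the same argument handle an objective that changes with the regime forecast. This device preserves only the law of each stage, and we make no claim about the almost sure consistency statements or the algorithm of \citet{xia2025}.

\appendix
\section{Proofs for Section~\ref{sec:theory}}\label{app}

The regime chain is irreducible and aperiodic, so $(\xi_k)$ is stationary and ergodic \citep[Lemma~1]{leroux1992}. We use three classical facts.
\begin{itemize}
\item \emph{Ergodic theorem.} The averages of an integrable stationary ergodic sequence converge in $L^1$ to its mean.
\item \emph{Martingale convergence.} Conditional probabilities given increasing $\sigma$-fields converge a.s.\ to the conditional probability given the $\sigma$-field that they generate.
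\item \emph{Martingale CLT} \citep{billingsley1961}. Stationary ergodic square-integrable martingale differences $s_k$ satisfy $t^{-1/2}\sum_{k=1}^ts_k\Rightarrow\mathcal N(0,\E s_0s_0^T)$.
\end{itemize}
The letter $C$ denotes nonrandom constants that do not depend on $k$, $n$ or $t$.

\subsection{Proof of Lemma~\ref{lem:forget}}
For $v\in\mathbb R^R$, put
\[
\Lambda(v):=\log\sum_ie^{v_i},\qquad \pi_i(v):=e^{v_i-\Lambda(v)},\qquad \Phi_j(v,\vartheta):=\log\sum_i\pi_i(v)A_{ij}.
\]
Bayes' rule reads
\[
u_k^0=\log r,\qquad u_k^{n+1}=\Phi(u_{k-1}^n+b_k,\vartheta),\qquad \ell_k^n=\Lambda(u_{k-1}^n+b_k).
\]
Choose $\rho\in(0,1)$ with all $A_{ij}\ge1-\rho$ on $U$. Then $\log r$ is smooth on $U$. The derivatives of $\pi$ are polynomials in $\pi$, so the derivatives of $\Phi$ and $\Lambda$ of orders one to three are bounded.

\emph{Step 1: $\Phi$ is a contraction in $v$.} Give $a\in\mathbb R^R$ the norm $|a|:=\operatorname{diam}\{0,a_1,\dots,a_R\}$. We have
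\[
\frac{\partial\Phi_j}{\partial v_i}=\frac{\pi_iA_{ij}}{\sum_m\pi_mA_{mj}}-\pi_i .
\]
The fraction is at least $(1-\rho)\pi_i$ and sums to one over $i$. It therefore equals $(1-\rho)\pi_i+\rho q_{ji}$ for a probability vector $q_j$, and $(\partial_v\Phi\,a)_j=\rho(q_j^Ta-\pi^Ta)$. These numbers and $0$ all lie in the interval $\rho([\min a,\max a]-\pi^Ta)$. Hence $|\partial_v\Phi\,a|\le\rho|a|$.

\emph{Step 2: Differentiate the recursion.} Write one step as $u^+=\Phi(\zeta)$, where $\zeta(\vartheta):=(u(\vartheta)+b_k(\vartheta),\vartheta)$. With $\Phi''$ the full second derivative of $\Phi$,
\begin{equation}\label{eq:chain}
\begin{aligned}
Du^+&=\partial_v\Phi(\zeta)(Du+Db_k)+\partial_\vartheta\Phi(\zeta),\\
D^2u^+&=\partial_v\Phi(\zeta)(D^2u+D^2b_k)+\Phi''(\zeta)[D\zeta,D\zeta].
\end{aligned}
\end{equation}
In the induced operator norms, Step~1 gives
\begin{equation}\label{eq:size}
\|Du^+\|\le\rho\|Du\|+CM_k,\qquad \|D^2u^+\|\le\rho\|D^2u\|+C(\|Du\|+M_k)^2.
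\end{equation}
Thus $\|Du_k^n\|$ is bounded in $L^2$, and then $\|D^2u_k^n\|$ is bounded in $L^1$, uniformly in $k$ and $n$.

Now apply the same step to $u=u_{k-1}^{n+1}$ and to $\tilde u=u_{k-1}^n$. Let $\delta_i:=\|D^iu-D^i\tilde u\|$, and let $\delta_i^+$ be the corresponding difference after the step. The variable $M:=M_k+\|Du\|+\|D\tilde u\|+\|D^2\tilde u\|^{1/2}$ is bounded in $L^2$. Subtracting the two copies of \eqref{eq:chain}, and using that the first two derivatives of $\Phi$ are Lipschitz, we get
\begin{equation}\label{eq:diff}
\delta_0^+\le\rho\delta_0,\qquad
\delta_1^+\le\rho\delta_1+CM\delta_0,\qquad
\delta_2^+\le\rho\delta_2+CM\delta_1+CM^2\delta_0.
\end{equation}
At $n=0$ we have $\delta_0\le C$, because all log-forecasts have entries in $[\log(1-\rho),0]$. Induction on $n$, with the Cauchy--Schwarz inequality for $M\delta_1$, yields in turn
\[
\delta_0\le C\rho^n,\qquad (\E\delta_1^2)^{1/2}\le C(n+1)\rho^n,\qquad \E\delta_2\le C(n+1)^2\rho^n.
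\]
Summing over $n$ proves the claims about $u_k^n$ for any $\kappa\in(\rho,1)$. With $\Lambda$ in place of $\Phi$, the bounds \eqref{eq:size} and \eqref{eq:diff} hold with $C$ in place of $\rho$. This proves the claims about $\ell_k^n$, and Fatou's lemma gives the moments of the limit. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}
Since $L_t=\sum_{k=1-t}^0\ell_k^{k+t-1}$, Lemma~\ref{lem:forget} gives
\begin{equation}\label{eq:stat}
\E\Big\|L_t-\sum_{k=1-t}^0\ell_k\Big\|_{C^2}\le C.
\end{equation}
The sequence $(\ell_k)$ is stationary and ergodic. In particular, $J_c$ exists and equals $-\E\nabla^2\ell_0(\tc)$.

(a) Let $\mathcal F_k:=\sigma(\xi_i,i\le k)$ and $s_k:=\nabla\ell_k(\tc)$. We have $\ell_k=\log f_\vartheta(\xi_k)$, where $f_\vartheta:=\sum_le^{u_{k-1,l}(\vartheta)}g(\cdot|\lambda_l)$. By martingale convergence, $f_{\tc}$ is the density of $\xi_k$ given $\mathcal F_{k-1}$. The weights in $f_\vartheta$ sum to one, so Assumption~\ref{as:model}(ii) gives $\int\nabla f_\vartheta\,d\nu=0$ and $\int\nabla^2f_\vartheta\,d\nu=0$ at $\tc$. Hence $\E[s_k|\mathcal F_{k-1}]=0$ and $\E s_ks_k^T=J_c$. The martingale CLT and stationarity give $\Delta_t\Rightarrow Z$.

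Let $\tau$ be the time shift, $Y$ a bounded function of $(\xi_k)$ with mean zero, and $\phi$ a Lipschitz function with $|\phi|\le1$. For fixed $j$, the sums defining $\Delta_t\circ\tau^j$ and $\Delta_t$ differ in at most $2j$ terms, so $\Delta_t\circ\tau^j-\Delta_t=o_p(1)$. By stationarity, $\E[Y\phi(\Delta_t)]=\E[(Y\circ\tau^j)\phi(\Delta_t)]+o(1)$. Averaging over $j$ gives
\[
\limsup_{t\to\infty}\big|\E[Y\phi(\Delta_t)]\big|\le\E\Big|\frac1n\sum_{j=1}^nY\circ\tau^j\Big|,
\]
and the right side tends to $0$ as $n\to\infty$. Take $Y=\chi(W)-\E\chi(W)$ with $\chi$ bounded and continuous. It follows that every limit law of the tight sequence $(W,\Delta_t)$ is the product of its marginals.

(b) Fix $N$. By stationarity and dominated convergence, $t^{-1}\sum_k[\nabla^2\ell_k(\vartheta)-\nabla^2\ell_k(\tc)]$ has supremum $o_p(1)$ over $|\vartheta-\tc|\le N/\sqrt t$. The ergodic theorem and \eqref{eq:stat} then give $t^{-1}\nabla^2L_t=-J_c+o_p(1)$ uniformly on that ball. Also $t^{-1/2}\nabla L_t(\tc)=J_c\Delta_t+o_p(1)$ by \eqref{eq:stat}. Taylor's formula yields
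\begin{equation}\label{eq:lan}
L_t(\tc+h/\sqrt t)-L_t(\tc)=h^TJ_c\Delta_t-\tfrac12h^TJ_ch+o_p(1)\qquad\text{uniformly in }|h|\le N.
\end{equation}
Condition both the posterior law of $H_t$ and the law $\mathcal N(\Delta_t,J_c^{-1})$ on $\{|h|\le N\}$. By \eqref{eq:lan} and Assumption~\ref{as:model}(iv), the ratio of the conditioned densities is $1+o_p(1)$ uniformly. Their means therefore differ by $o_p(1)$.

For any law $Q$ with conditional mean $m$ on this ball, we have $|m|\le N$, and so
\[
\big|\E_Q[h]-m\big|=\big|\E_Q[(h-m)\mathbf 1_{|h|>N}]\big|\le2N^{-\gamma}\,\E_Q|h|^{1+\gamma}.
\]
The last moment is $O_p(1)$ for both laws, by Assumption~\ref{as:model}(v) and the tightness of $\Delta_t$. Thus $|\E_{P_t}[H_t]-\Delta_t|\le o_p(1)+N^{-\gamma}O_p(1)$, where the $O_p(1)$ term does not depend on $N$. Let $t\to\infty$ and then $N\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
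Put $F(x):=K(x,\tc)$ and $G(x):=\nabla_\vartheta K(x,\tc)$. These functions are continuous and do not depend on $t$. By Lemma~\ref{lem:forget}, $\eta_t:=\sup_{\X\times U}|K_t-K|$ satisfies $\sqrt t\,\eta_t=o_p(1)$. For a fixed objective, $\eta_t=0$.

\emph{Step 1: Linearize.} For small $\delta>0$ and all $(x,\vartheta)\in\X\times\Theta$,
\[
\big|K_t(x,\vartheta)-F(x)-G(x)^T(\vartheta-\tc)\big|\le\eta_t+\omega(\delta)\,|\vartheta-\tc|+\Gamma\Big(\frac{|\vartheta-\tc|}{\delta}\Big)^{1+\gamma},
\]
where $\omega(\delta)$ and $\Gamma$ do not depend on $t$, and $\omega(\delta)\to0$ a.s.\ as $\delta\to0$. Indeed, for $|\vartheta-\tc|\le\delta$ the first two terms suffice, by \eqref{eq:unif} and the product rule applied to $w_lz_l$. Elsewhere the last term suffices, with $\Gamma:=2\max_l\sup|z_l|+\operatorname{diam}(\Theta)\max|G|$.

Integrate against $P_t$ and multiply by $\sqrt t$. The right side becomes
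\[
\sqrt t\,\eta_t+\omega(\delta)\,\E_{P_t}|H_t|+\Gamma\delta^{-1-\gamma}t^{-\gamma/2}\,\E_{P_t}|H_t|^{1+\gamma}.
\]
Both moments are $O_p(1)$. Letting $t\to\infty$ and then $\delta\to0$, and using Lemma~\ref{lem:mean}(b), we obtain
\begin{equation}\label{eq:linear}
\sup_{x\in\X}\Big|\sqrt t\,\big(\E_{P_t}[K_t(x,\vartheta)]-F(x)\big)-G(x)^T\Delta_t\Big|=o_p(1).
\end{equation}

\emph{Step 2: Minimize.} For $s>0$ and $h\in\mathbb R^d$, define
\[
\psi_s(h):=\min_{x\in\X}\big\{s(F(x)-\min F)+G(x)^Th\big\},\qquad \psi(h):=\min_{x\in S^*}G(x)^Th.
\]
By \eqref{eq:linear} and $|\min K_t(\cdot,\tc)-\min F|\le\eta_t$, we have $V_t=\psi_{\sqrt t}(\Delta_t)+o_p(1)$.

Restricting the minimum to $S^*$ shows that $\psi_s\le\psi$. A minimizer $x_s$ in $\psi_s(h)$ therefore has $F(x_s)-\min F\le2|h|\max|G|/s$, so its cluster points as $s\to\infty$ lie in $S^*$. Since $\psi_s(h)\ge G(x_s)^Th$, it follows that $\psi_s(h)\to\psi(h)$ on almost every sample path. All these functions have Lipschitz constant $\max|G|$, so the convergence is uniform on bounded sets. As $\Delta_t$ is tight,
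\[
V_t=\psi(\Delta_t)+o_p(1).
\]
Finally, apply Lemma~\ref{lem:mean}(a) with $W=\psi$, a random element of $C(\mathbb R^d)$ under locally uniform convergence. Evaluation is continuous, so $\psi(\Delta_t)\Rightarrow\psi(Z)$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}
Take $y(0,\xi)=2\xi$, and $y(x,\xi)=2\xi+x\big(e^{1/(2x^2)}\cos(\xi/x)-1\big)$ for $x>0$. Then
\[
K(0,\lambda)=2\lambda,\qquad K(x,\lambda)=2\lambda+x\big(\cos(\lambda/x)-1\big)\quad(x>0).
\]
This function is jointly continuous, with $K(x,0)=0$ and $\partial_\lambda K(x,0)=2$ for every $x$. The posterior law of $H_t$ is $\mathcal N(\Delta_t,1)$ conditioned on $|h|\le\sqrt t$, where $\Delta_t=t^{-1/2}\sum_k\xi_k\sim\mathcal N(0,1)$. Hence $\E_{P_t}H_t^2\le1+\Delta_t^2$, and Assumption~\ref{as:model} holds. The claim about densities follows from $1\le\partial_\lambda K\le3$.

The conclusion of Theorem~\ref{thm:main} would be $V_t\Rightarrow\mathcal N(0,4)$. However, the choice $x=t^{-1/2}$ gives
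\[
V_t\le\E_{P_t}[2H_t+\cos H_t-1]=2\Delta_t+e^{-1/2}\cos\Delta_t-1+o_p(1)\le2\Delta_t-(1-e^{-1/2})+o_p(1).
\]
So $\liminf_tP(V_t\le0)>1/2$, which rules out that limit. \qed

\end{document}
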